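# Agnostic Learning of Halfspaces Needs No Density (for Smoothed Targets)

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the data have a well-behaved density, a halfspace with adversarial label noise of rate $\eta$ can be learned to error $O(\eta)$ in polynomial time. On the sphere, Daniely (2015) reached $(1+\mu)\eta$ for every fixed $\mu>0$, and asked whether this extends to other distributions, such as the hypercube and product distributions. We show that it extends to *every* well-conditioned subexponential distribution once the target receives a Gaussian perturbation of arbitrarily small constant size. The distribution and the unperturbed target are worst case, and the labels are corrupted with full knowledge of the perturbation. Fourteen bounded moments already suffice for error $O(\eta)$. The best earlier guarantee for this setting was $\tilde O(\sqrt\eta)$. At this generality the perturbation is necessary: without it, the problem is as hard as distribution-free agnostic learning.

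## 1 Introduction

We study the problem of learning a halfspace when an adversary has corrupted an $\eta$ fraction of the labels. For arbitrary data, even beating random guessing is believed to be intractable [Dan16]. For uniform data on the sphere, polynomial time suffices for error $O(\eta)$ [ABL17], and even for error $(1+\mu)\eta$ with any fixed $\mu>0$ [Dan15]. Daniely left open the extension of this approximation scheme to other distributions, the hypercube and product distributions among them.

Constant-factor guarantees are now known for broad families of continuous distributions. Their proofs use upper and lower bounds on the densities of low-dimensional projections. Such bounds do not follow from moment conditions, and they fail for every discrete distribution. Even on the uniform hypercube, the best polynomial-time guarantee we know of is the recent $\tilde O(\eta)$ of [Cube26]. This leaves a basic question:

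> *Can a halfspace be learned to within a constant factor of the noise rate, assuming nothing about the data beyond bounds on its moments?*

For worst-case targets the answer is no (Proposition 9). We show that the answer becomes yes, with factor $1+\mu$, after a small random perturbation of the target.

**Definition 1 (Learning with a smoothed target).** Fix $\sigma\in(0,1]$. An adversary chooses a distribution $D$ on the sphere of radius $\sqrt d$ in $\mathbb R^d$ and a vector $w_0$ with $\|w_0\|\le1$. The target is
$$w=w_0+\sigma z,\qquad z\sim N(0,I/d).$$
After seeing $w$, the adversary chooses any distribution of pairs $(x,y)$ with $y\in\{\pm1\}$ and $x\sim D$. We write $\operatorname{err}(F)=\Pr[F(x)\ne y]$, and we let $\eta$ be the error of $x\mapsto\operatorname{sgn}(w\cdot x)$. The learner receives independent examples. It is not told $D$, $w_0$ or $\eta$.

Rescaling a point does not change its label, so placing the data on a sphere is only a normalization. The choice $w_0=0$, $\sigma=1$ gives a uniformly random halfspace.

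**Theorem 2 (informal, see Theorems 7 and 8).** *Fix $\sigma,\mu>0$, and suppose that the second moments of $D$ are bounded below in every direction. The following hold with high probability.*

1. *If the one-dimensional projections of $D$ have subexponential tails, then error $(1+\mu)\eta+\varepsilon$ is achievable in time polynomial in $d$ and $1/\varepsilon$.*
2. *If they have fourteen bounded moments and $\varepsilon\gg1/d$, then a halfspace of error $O(\eta)+\varepsilon$ can be found in polynomial time.*

**The data.** The first part covers the hypercube. After rescaling, it also covers isotropic log-concave distributions and products of standardized subexponential coordinates (Lemma 17). It assumes no independence, symmetry or continuity. The data need not be centered, so thresholds can be included by appending a constant coordinate.

The second part covers all 14-wise independent distributions on the cube. By hypercontractivity, it also covers the vector of all multilinear monomials of bounded degree in a uniform point of the cube. It therefore gives a constant-factor learner for smoothed polynomial threshold functions.

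**The perturbation.** The size $\sigma$ of the perturbation does not appear in the error bound of the first part. It affects only the running time and the failure probability, and $\eta$ may be far smaller than $\sigma$. We treat $\sigma$ as a constant throughout.

**The factor $1+\mu$.** One should not expect $\mu=0$. Error $\eta+\varepsilon$ has statistical query complexity $d^{\Omega(1/\varepsilon^2)}$ even for Gaussian data [DKPZ21], where by symmetry the target may be taken uniformly random.

**Why smoothing replaces a density.** Constant-factor algorithms restrict attention to a thin slab around the current hyperplane, and they need the data in that slab to be well conditioned. For discrete data this fails for many hyperplanes, and the adversary influences which hyperplanes we visit. We show that it is enough to control the slabs around the *target*.

Smoothing provides this control. Two nearly orthogonal points fall into a slab around a smoothed target almost independently, however thin the slab is. As a result, the low-order moments of the slab are determined by a few Hermite coefficients, and they stabilize as its width shrinks.

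The limiting second-moment matrix can, however, be singular in unexpected directions. Suppose that $x$ has the form $(x',0)$ or $(0,x')$ with equal probability, and write $w=(w_1,w_2)$. Then both $(w_1,0)\cdot x$ and $(0,w_2)\cdot x$ nearly vanish on thin slabs. We prove that there are only boundedly many such flat directions, and that a convex program locates them from the noisy labels. We then search over these directions exhaustively and run a perceptron in all the others.

### 1.1 Related Work

Awasthi, Balcan and Long [ABL17] obtained error $O(\eta)$ under isotropic log-concave marginals by localization. Later work treats marginals with well-behaved two-dimensional densities [DKTZ20] and affine halfspaces under log-concave marginals [Zhe26]. Perceptron updates inside shrinking slabs appear in [YZ17], and conditions on the data in a slab around a candidate are central to the tester-learners of [GKSV23]. Daniely [Dan15] combined localization with the $L_1$ polynomial regression of [KKMS08], and our last step follows his. A proper version for Gaussian data is in [DKK+21].

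On the uniform hypercube, [CKSV26] obtained error $\eta^{\Omega(1)}$ in fully polynomial time, and [Cube26] improved this to $\tilde O(\eta)$. Those results hold for all targets and one marginal. Ours hold for smoothed targets and a whole class of marginals, with a sharper error.

The closest result at our level of generality is due to Frei, Cao and Gu [FCG21]. They assume light tails and anti-concentration along the target only, which smoothed targets satisfy, and obtain $\tilde O(\sqrt\eta)$.

Earlier smoothed analyses of learning perturb the data or its distribution [BD02, KST09]. In [CKK+24], the learner competes with a perturbed classifier on labels fixed in advance, so the benchmark itself is typically at least of order $\sigma$. In our model the data are untouched and the benchmark can be arbitrarily small.

Our probabilistic step belongs to the study of conditional moments given a typical projection [HL93, Lee13, SL18], and it uses the two-copy second-moment computation from that literature. We need higher moments, off-center random directions, and a bound on the number of flat directions. The device of assuming approximate regularity of conditional means only along the directions that an analysis uses appears in [GHL26], where it controls logistic gradients.

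## 2 Technical Overview

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and we set $\operatorname{sgn}(0)=1$. Let
$$K_q=\sup_{\|v\|=1}\big(\mathbb E_{D}|v\cdot x|^q\big)^{1/q}.$$
Since $\|x\|^2=d$, we have $K_q\ge1$ for $q\ge2$. We use the convention $K_0^0=1$.

**Definition 3.** $D$ is *$K$-regular* if $K_{14}\le K$ and $\mathbb E(v\cdot x)^2\ge K^{-2}$ for every unit vector $v$. It is *$K$-subexponential* if in addition $K_q\le Kq$ for all $q\ge1$.

For independent $x,x'\sim D$, put $\rho=x\cdot x'/d$ and $\pi_D=\Pr[|\rho|>1/2]$. Conditioning on $x'$ gives
$$\mathbb E|\rho|^q\le K_q^q\,d^{-q/2}.\tag{1}$$
By Markov's inequality, $\pi_D\le(2K)^{14}d^{-7}$ for regular $D$. For subexponential $D$, the choice $q=\sqrt d/(2eK)$ gives $\pi_D\le e^{1-\sqrt d/(2eK)}$.

We write $\hat{\mathbb E}$ and $\hat{\Pr}$ for averages over a sample of size $n$. We abbreviate $g=w\cdot x$, and we let $\hat\eta=\hat{\Pr}[y\ne\operatorname{sgn}g]$. The *slab average* of a function $F$ at width $s$ is
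$$\langle F\rangle_s=\frac1{2s}\,\hat{\mathbb E}\big[F(x)\,\mathbf 1\{|g|\le s\}\big].$$
A number is *dyadic* if it is an integer power of two.

### 2.2 Good Targets

The following conditions take the place of density assumptions. They do not involve the labels.

**Definition 4.** Let $A\ge1$, $a\in(0,1]$ and $k\in\mathbb N$, and let $\varepsilon\le\gamma\le1$ be dyadic. A vector $w$ with $\|w\|\le3$ is *good* for the sample if the following hold.

- **(G1)** For every unit $v$ we have $\hat{\mathbb E}(v\cdot x)^2\le A$, and $\langle|v\cdot x|^r\rangle_s\le A$ for all $s\ge\varepsilon$ and $r\in[0,6]$.
- **(G2)** For all dyadic $s\in[\varepsilon,1]$, $\ \|\langle\operatorname{sgn}(g)\,x\rangle_s\|\le A\max(s,\gamma)$.
- **(G3)** There is a symmetric matrix $M$, with at most $k$ eigenvalues below $4a$, such that $\|\langle xx^\top\rangle_s-M\|\le A\max(s,\gamma)$ for all dyadic $s\in[\varepsilon,1]$.

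Condition (G2) says that the two halves of a thin slab have nearly the same first moment. Condition (G3) says that all thin slabs share the same few flat directions.

**Proposition 5.** *For all $K$ and $\sigma$ there are $A,a,k$ with the following property. Let $D$ be $K$-regular, let $R\ge6$ be even, let $\varepsilon\le\gamma\le1$ be dyadic, and let $n\ge d^{R+1}/\varepsilon^2$. Except with probability*
$$C\left(\frac{\log(2/\varepsilon)}d+\frac{d^R\pi_D}{\varepsilon}\right),$$
*the smoothed target is good for the sample, and*
$$\langle(v\cdot x)^r\rangle_s\le A_r:=6(r+2)K_{2r}^r/\sigma\tag{2}$$
*for all unit $v$, all $s\ge\varepsilon$ and all even $r\le R$. Here $C$ depends only on $K,\sigma,\gamma,R$ and an upper bound on $K_{2R+2}$.*

Note that $A,a,k$ do not depend on $\gamma$ or $R$. The proof is in Appendix B.

### 2.3 Recovering a Good Target

The two-block example shows that $w$ need not be identifiable, even without noise. We can nevertheless list a small number of candidates, one of which is close to it.

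**Proposition 6.** *For all $A,a,k$ there are constants $\gamma,C_0,C$ and an algorithm with the following guarantee. Given a labeled sample and a dyadic $\varepsilon\le\gamma$, it runs in time $\operatorname{poly}(n,d)\,\varepsilon^{-C}$ and outputs a list of pairs $(f,s)$ with $s\ge\varepsilon$. If $w$ is good for the sample, then some pair satisfies*
$$\|w-f\|\le s\le C_0(\hat\eta+\varepsilon).$$

To find the flat directions, we look for weights on the sample under which the second-moment matrix has few small eigenvalues and the labels are almost uncorrelated with $x$. The true slab provides such weights. Conversely, any such weights must concentrate near the true hyperplane, since $y\,(w\cdot x)=|g|$ on every clean example.

### 2.4 Learning Guarantees

In both theorems, $\varepsilon\in(0,1/2]$ and the probability is over the perturbation and the sample.

**Theorem 7.** *For all $K,\sigma$ there are a constant $C$ and an algorithm running in time $\operatorname{poly}(d)\,\varepsilon^{-C}$ such that the following holds in the model of Definition 1. If $D$ is $K$-regular, then with probability at least $1-C/(\varepsilon d)$ the algorithm outputs a halfspace of error at most $C\eta+\varepsilon$.*

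**Theorem 8.** *For all $K,\sigma$ and $\mu\in(0,1]$ there are a constant $C$ and an algorithm running in time $(d/\varepsilon)^C$ such that the following holds in the model of Definition 1. If $D$ is $K$-subexponential, then the algorithm outputs a classifier of error at most*
$$(1+\mu)\eta+\varepsilon,$$
*except with probability $C\log(2/\varepsilon)/d+Ce^{-\sqrt d/C}/\varepsilon$.*

Smoothing cannot be dropped from either theorem.

**Proposition 9.** *There is an absolute constant $K$ such that the following holds. Suppose a polynomial-time algorithm achieves error $C\eta+\varepsilon$ for every $K$-subexponential $D$ and every target $w$. Then a polynomial-time algorithm does the same for every distribution.*

By [Dan16], no such algorithm exists for any constant $C$, assuming the hardness of refuting random XOR formulas as formulated there.

## 3 Outlook

Our results leave Daniely's question open for *worst-case* targets under particular discrete marginals such as the hypercube. Proposition 9 shows that a solution must use more than moment bounds.

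We have not optimized the constants. Our bound on the number of flat directions is exponential in $1/\sigma^2$, and it enters the exponent of the running time. It would be interesting to allow $\sigma$ to shrink polynomially with $d$. We also do not know whether a uniformly random target can be learned to error $\tilde O(\eta)$ with no assumption on $D$ at all.

## A Full Results

Sections A.1–A.3 are deterministic, and in them $w$ is good for the sample. We fix the following constants in order. Each depends only on $A,a,k$.

- $B=k+4A+1$.
- $L$ is the least dyadic number with $L\ge(30B/a)^3$, and $b=(a/(4L))^{3/2}A^{-1/2}$.
- $\gamma$ is the largest dyadic number with $\gamma\le\min\{a/(8AL^2),\ b/(8A)\}$.
- $\Lambda=32A/b$, $\ \Gamma=20A\Lambda$, and $c_1=\gamma b/128$.
- $C_0=\max\{4\Gamma/c_1^2,\ 4/\gamma^4\}$. In particular, $C_0\ge\max\{16A/b,\ 8/\gamma\}$.

### A.1 Slabs Around a Nearby Vector

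We first transfer the upper bounds from the target to any vector near it.

**Lemma 10.** *Let $\|w-f\|\le s\le u$ with $u\ge\varepsilon$, and let $\mathcal B=\{x:|f\cdot x|\le u\}$.*

*(a) For unit $v$ and $m\in\{0,1,2\}$, $\ \hat{\mathbb E}[|v\cdot x|^m\mathbf 1_{\mathcal B}]\le20Au$.*

*(b) $\hat{\Pr}[\operatorname{sgn}(f\cdot x)\ne\operatorname{sgn}g,\ x\notin\mathcal B]\le10As^2/u$.*

*(c) If (2) holds, then $\hat{\mathbb E}[(g/u)^m\mathbf 1_{\mathcal B}]\le20\cdot4^mA_{m+2}\,u$ for even $m\le R-2$.*

*Proof.* Put $h=w-f$ and $E_j=\{2^ju<|g|\le2^{j+1}u\}$. For $j\ge1$, we have $|h\cdot x|\ge2^{j-1}u$ on $\mathcal B\cap E_j$.

(a) The region $|g|\le2u$ contributes at most $4Au$. By (G1) and Hölder's inequality, $E_j$ contributes at most
$$\frac{\hat{\mathbb E}\big[|v\cdot x|^m(h\cdot x)^2\,\mathbf 1\{|g|\le2^{j+1}u\}\big]}{4^{j-1}u^2}\le\frac{2^{j+2}Au}{4^{j-1}}=16Au\,2^{-j}.$$
Sum over $j\ge1$.

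(b) On this event, $|h\cdot x|=|f\cdot x|+|g|\ge\max(u,|g|)$. By Markov's inequality for $(h\cdot x)^2$, the region $|g|\le u$ contributes at most $2As^2/u$. Likewise $E_j$ contributes at most $4\cdot2^{-j}As^2/u$. Sum over $j\ge0$.

(c) The region $|g|\le2u$ contributes at most $2^m\cdot4A_0u$, and $A_0\le A_{m+2}$. By Markov's inequality for $(h\cdot x)^{m+2}$, $E_j$ contributes at most
$$2^{(j+1)m}\cdot2^{j+2}uA_{m+2}\cdot2^{-(j-1)(m+2)}=16\cdot4^mA_{m+2}\,u\,2^{-j}.$$
Sum over $j\ge1$. ∎

### A.2 Locating the Flat Directions

For weights $q\in[0,1]^n$ on the sample, define
$$Q(q)=\frac1{2\gamma}\hat{\mathbb E}[q\,xx^\top],\qquad \Phi(q)=\operatorname{tr}\Big(I-\frac{Q(q)}{2a}\Big)_++\frac{\|\hat{\mathbb E}[q\,yx]\|}{\gamma^2},$$
where $\operatorname{tr}(\cdot)_+$ is the sum of the positive eigenvalues. The function $\Phi$ is convex and has a polynomially bounded Lipschitz constant. We can therefore find, in polynomial time, weights $q$ with $\Phi(q)\le\min\Phi+1$. Let $S$ be the span of the eigenvectors of $Q(q)$ with eigenvalue below $a$.

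**Lemma 11.** *Suppose $\hat\eta\le\gamma^4$. Then $\dim S\le2B$, and $\langle|v\cdot x|\rangle_t\ge b$ for every unit $v\perp S$ and every dyadic $t\in[\varepsilon,\gamma]$.*

*Proof.* For any weights $q'\in[0,1]^n$, Cauchy–Schwarz and (G1) give
$$\|\hat{\mathbb E}[q'(y-\operatorname{sgn}g)x]\|\le2\sqrt{A\hat\eta}\le2A\gamma^2.\tag{3}$$
Consider $q^*=\mathbf 1\{|g|\le\gamma\}$. The matrix $Q(q^*)=\langle xx^\top\rangle_\gamma$ is positive semidefinite, and by (G3) it has at most $k$ eigenvalues below $2a$. By (G2) and (3), $\|\hat{\mathbb E}[q^*yx]\|\le4A\gamma^2$. Hence $\Phi(q^*)\le k+4A$, and so $\Phi(q)\le B$.

Each eigenvalue of $Q(q)$ below $a$ contributes at least $1/2$ to $\Phi(q)$, which gives $\dim S\le2B$. Using (3) again,
$$\hat{\mathbb E}[q|g|]=w\cdot\hat{\mathbb E}[q\operatorname{sgn}(g)x]\le3(B+2A)\gamma^2\le6B\gamma^2.$$

Fix a unit vector $v\perp S$, so that $\hat{\mathbb E}[q(v\cdot x)^2]\ge2a\gamma$. For $u=2^jL\gamma$, Hölder's inequality and (G1) with $r=6$ give
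$$\hat{\mathbb E}\big[q(v\cdot x)^2\mathbf 1\{u<|g|\le2u\}\big]\le\Big(\frac{6B\gamma^2}u\Big)^{2/3}(4Au)^{1/3}\le6B\gamma\,(2^jL)^{-1/3}.$$
The sum over $j\ge0$ is at most $30B\gamma L^{-1/3}\le a\gamma$. The region $|g|\le L\gamma$ therefore contributes at least $a\gamma$, which implies $\langle(v\cdot x)^2\rangle_{L\gamma}\ge a/(2L)$.

Applying (G3) at the widths $L\gamma$ and $t$, we obtain
$$\langle(v\cdot x)^2\rangle_t\ge\frac a{2L}-2AL\gamma\ge\frac a{4L}.$$
Finally, $\langle(v\cdot x)^2\rangle_t\le\langle|v\cdot x|\rangle_t^{2/3}\langle(v\cdot x)^4\rangle_t^{1/3}$, and the last factor is at most $A^{1/3}$. ∎

### A.3 Perceptron Analysis

Let $\Pi$ be the orthogonal projection onto $S^\perp$. Define
$$G(f,s)=\tfrac12\,\hat{\mathbb E}\big[(y-\operatorname{sgn}(f\cdot x))\,x\,\mathbf 1\{|f\cdot x|\le\Lambda s\}\big].$$
We use the step size $\alpha=c_1/\Gamma^2$ and the contraction factor $\lambda=\sqrt{1-c_1^2/\Gamma^2}\ge3/4$.

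**Lemma 12.** *Suppose $C_0(\hat\eta+\varepsilon)\le s\le4$. Let $h=w-f$ satisfy $\|h\|\le s$ and $\|h-\Pi h\|\le\varepsilon$. Then $\|h-\alpha\Pi G(f,s)\|\le\lambda s$.*

*Proof.* The hypothesis implies $\hat\eta\le\gamma^4$, so Lemma 11 applies. Write $G=G(f,s)$, and let $G^*$ be the same vector with $\operatorname{sgn}g$ in place of $y$. By Lemma 10(a) and Cauchy–Schwarz,
$$\|G\|\le\Gamma s,\qquad\|G-G^*\|\le\sqrt{\Gamma s\hat\eta}.\tag{4}$$
The step has length at most $\alpha\Gamma s\le s/4$. This settles the case $\|h\|<s/2$, so assume $\|h\|\ge s/2$.

Choose a dyadic $t\in(\gamma s/8,\gamma s/4]$. Then $t\in[\varepsilon,\gamma]$. Put $Z=\operatorname{sgn}(g)\,h\cdot x$. By Lemma 11, (G1) and (G2),
$$\langle|Z|\rangle_t\ge b(s/2-\varepsilon)-A\varepsilon\ge\frac{3bs}8,\qquad|\langle Z\rangle_t|\le A\gamma s\le\frac{bs}8.$$
Thus $\langle Z_+\rangle_t\ge bs/8$. Since $Z_+\le t+Z\,\mathbf 1\{t<Z\le\Lambda s\}+Z^2/(\Lambda s)$, we get
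$$\big\langle Z\,\mathbf 1\{t<Z\le\Lambda s\}\big\rangle_t\ge\frac{bs}8-At-\frac{As}\Lambda\ge\frac{bs}{16}.$$

The quantity $\frac12(\operatorname{sgn}g-\operatorname{sgn}(f\cdot x))\,h\cdot x$ is nonnegative at every point. On the event $|g|\le t<Z\le\Lambda s$, we have $\operatorname{sgn}(g)\,f\cdot x=|g|-Z\in[-\Lambda s,0)$. Such a point lies in the slab defining $G^*$, and the quantity equals $Z$ there. Consequently,
$$h\cdot G^*\ge2t\cdot\frac{bs}{16}\ge2c_1s^2.$$
By (4) and the choice of $C_0$,
$$h\cdot\Pi G\ge2c_1s^2-s\sqrt{\Gamma s\hat\eta}-\Gamma s\varepsilon\ge c_1s^2.$$
It follows that $\|h-\alpha\Pi G\|^2\le s^2(1-2\alpha c_1+\alpha^2\Gamma^2)=\lambda^2s^2$. ∎

*Proof of Proposition 6.* Place $(0,4)$ on the list and compute $S$. If $\dim S>2B$, stop. Otherwise, take an $\varepsilon$-net of the ball of radius $3$ in $S$, of size $O(1/\varepsilon)^{2B}$. From each net point $f_0$, iterate
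$$s_i=4\lambda^i,\qquad f_{i+1}=f_i+\alpha\Pi G(f_i,s_i),$$
and list every pair $(f_i,s_i)$ with $s_i\ge\varepsilon$. The running time is as claimed.

If $C_0(\hat\eta+\varepsilon)\ge4$, then the pair $(0,4)$ works. Otherwise Lemma 11 gives $\dim S\le2B$. Consider a net point $f_0$ within $\varepsilon$ of the projection of $w$ onto $S$. Then $\|w-f_0\|\le4$, and the component of $w-f_i$ in $S$ never changes. By Lemma 12 and induction, $\|w-f_i\|\le s_i$ up to and including the first index with $s_i<C_0(\hat\eta+\varepsilon)$. At that index $s_i\ge\lambda C_0\varepsilon\ge\varepsilon$, so the pair is on the list. ∎

### A.4 Proofs of the Main Theorems

Take $A,a,k$ from Proposition 5, and then $\gamma,C_0$ from Proposition 6. After rescaling $\varepsilon$ by a constant, it suffices to treat dyadic $\varepsilon\le\gamma$ and to prove each error bound with $O(\varepsilon)$ in place of $\varepsilon$.

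*Proof of Theorem 7.* Use $R=6$ and $n=\Theta(d^7/\varepsilon^2)$. Since $d^6\pi_D=O(1/d)$, the target is good except with probability $O(1/(\varepsilon d))$. By the VC inequality, except with probability $1/d$, the empirical and true errors of all halfspaces agree to within $\varepsilon$.

Output the listed halfspace of least empirical error. For the pair $(f,s)$ given by Proposition 6, parts (a) and (b) of Lemma 10 with $u=s$ bound the empirical error of $\operatorname{sgn}(f\cdot x)$ by $\hat\eta+30As=O(\hat\eta+\varepsilon)$. ∎

*Proof of Theorem 8.* We first choose the constants. Since $K_{2r}\le2Kr$, there is $C_1=C_1(K,\sigma)$ such that $20\cdot4^mA_{m+2}\le C_1^{m+1}m!$ for every even $m$. Set
$$\zeta=\frac\mu{2C_0},\quad\ell=\frac{10A}\zeta,\quad\theta=\frac\zeta{2A\ell},\quad\xi=\frac\zeta{2C_1\ell},\quad c=\frac1{2C_1}.$$
Let $\chi(t)$ be $t/\theta$ clipped to $[-1,1]$. Lemma 16 provides a polynomial $p$ and an even $R\ge6$ with
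$$|p(t)-\chi(t)|\le\xi\sum_{m\le R-2,\ m\text{ even}}\frac{(ct)^m}{m!}\qquad\text{for all }t\in\mathbb R.\tag{5}$$
Both $p$ and $R$ depend only on $K,\sigma,\mu$.

*The algorithm.* For each listed pair $(f,s)$, let $u=\ell s$ and $\mathcal B=\{x:|f\cdot x|\le u\}$. By linear programming, find a polynomial $\hat p$ on $\mathbb R^d$ of degree at most $\deg p$ that minimizes $\hat{\mathbb E}[|\hat p(x)-y|\mathbf 1_{\mathcal B}]$. Predict $\operatorname{sgn}(f\cdot x)$ outside $\mathcal B$. Inside $\mathcal B$, predict $\operatorname{sgn}(\hat p(x)-\tau)$ with the empirically best threshold $\tau$. Output the classifier of least empirical error over all pairs.

These classifiers and all halfspaces lie in a class of VC dimension $d^{O(1)}$. With $n=(d/\varepsilon)^{O(1)}$, their empirical and true errors agree to within $\varepsilon$, except with probability $1/d$. Apply Proposition 5 with the value of $R$ above. The bound on $\pi_D$ in Section 2.1 gives the stated failure probability.

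*The error.* Consider the pair given by Proposition 6. By Lemma 10(b), the empirical mass of mistakes outside $\mathcal B$ is at most
$$\hat{\Pr}[y\ne\operatorname{sgn}g,\ x\notin\mathcal B]+\zeta s.\tag{6}$$
By (5) and Lemma 10(c),
$$\hat{\mathbb E}\big[|p(g/u)-\chi(g/u)|\mathbf 1_{\mathcal B}\big]\le\xi u\sum_{m\ge0}c^mC_1^{m+1}=2C_1\xi u=\zeta s.$$
By (G1),
$$\hat{\mathbb E}|\chi(g/u)-\operatorname{sgn}g|\le\hat{\Pr}[|g|\le\theta u]\le2A(\theta u+\varepsilon)=\zeta s+2A\varepsilon.$$
The polynomial $x\mapsto p(w\cdot x/u)$ is feasible for the linear program, so
$$\hat{\mathbb E}\big[|\hat p(x)-y|\mathbf 1_{\mathcal B}\big]\le2\hat{\Pr}[y\ne\operatorname{sgn}g,\ x\in\mathcal B]+2\zeta s+2A\varepsilon.$$

As in [KKMS08], a uniformly random $\tau\in[-1,1]$ misclassifies $(x,y)$ with probability at most $|\hat p(x)-y|/2$, and the best threshold does at least as well. Adding (6), the total empirical error is at most
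$$\hat\eta+2\zeta s+A\varepsilon\le(1+\mu)\hat\eta+(A+1)\varepsilon.\qquad∎$$

## B Smoothed Targets Are Good

Let $\varphi$ be the standard normal density, and let $H_j$ be the orthonormal Hermite polynomials. We use three classical facts.

- $|H_j\varphi|\le1$, by Cramér's inequality [AS64, 22.14.17].
- $(H_j\varphi)'=-\sqrt{j+1}\,H_{j+1}\varphi$.
- If $U,U'$ are jointly standard normal with correlation $\rho$, then $\mathbb E[H_j(U)H_l(U')]=\rho^j\mathbf 1\{j=l\}$.

For fixed $x,x'$, the last fact applies to $U=z\cdot x$ and $U'=z\cdot x'$, with $\rho=x\cdot x'/d$.

### B.1 Moments of a Slab

Let $J$ be one of the intervals $[0,s]$ and $[-s,0)$. For fixed $x$, the function $t\mapsto s^{-1}\mathbf 1\{w_0\cdot x+\sigma t\in J\}$ has Hermite coefficients
$$\beta_j^J(x)=\frac1s\int_J\psi_j(u-w_0\cdot x)\,du,\qquad\text{where }\ \psi_j(u)=\frac1\sigma(H_j\varphi)\Big(\frac u\sigma\Big).$$
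Their limits as $s\to0$ are $\beta_j^0(x)=\psi_j(-w_0\cdot x)$. The first two facts and Parseval's identity give
$$|\beta_j^J|,\ |\beta_j^0|\le\frac1\sigma,\qquad|\beta_j^J-\beta_j^0|\le\frac{s\sqrt{j+1}}{\sigma^2},\qquad\sum_j(\beta_j^J)^2\le\frac1{\sigma s}.\tag{7}$$
Define the moment tensor of the half-slab, and its low-degree part, by
$$T_r^J=\frac1s\,\mathbb E_x\big[x^{\otimes r}\mathbf 1\{g\in J\}\big],\qquad P_r^J=\sum_{j\le r+1}\mathbb E_x\big[\beta_j^J(x)H_j(z\cdot x)\,x^{\otimes r}\big].$$
Let $P_r^0$ be the same sum with $\beta_j^0$ in place of $\beta_j^J$.

**Lemma 13.** *For every $r\ge0$,*
$$\mathbb E_z\|T_r^J-P_r^J\|_F^2\le\frac{2K_{2r+2}^{2r+2}}{\sigma^2d}+\frac{d^r\pi_D}{\sigma s}.$$

*Proof.* Expand the squared norm using independent copies $x,x'$, and integrate over $z$ first. Since $\langle x^{\otimes r},x'^{\otimes r}\rangle=(d\rho)^r$, the left side equals
$$\mathbb E_{x,x'}\Big[(d\rho)^r\sum_{j\ge r+2}\beta_j^J(x)\beta_j^J(x')\rho^j\Big].$$
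When $|\rho|\le1/2$, the inner sum has absolute value at most $2|\rho|^{r+2}/\sigma^2$. In every case, Cauchy–Schwarz and (7) bound it by $1/(\sigma s)$. Now apply (1) with $q=2r+2$. ∎

### B.2 Counting the Flat Directions

**Lemma 14.** *Let $a=\varphi(2K^3/\sigma)/(8K^2)$ and $k=\lceil(16K^2/(\sigma a))^4\rceil$. There is $c=c(K,\sigma)>0$ such that, except with probability $e^{-cd}$, the matrix $P_2^0$ has at most $k$ eigenvalues below $4a$.*

*Proof.* Write $P_2^0=M_0+N(z)$, where $N=M_1+M_2+M_3$ and $M_j=\mathbb E_x[\beta_j^0(x)H_j(z\cdot x)\,xx^\top]$.

*The constant term.* We have $\beta_0^0\ge0$ everywhere, and $\beta_0^0(x)\ge\varphi(2K^3/\sigma)$ when $|w_0\cdot x|\le2K^3$. For unit $v$,
$$\mathbb E\big[(v\cdot x)^2\mathbf 1\{|w_0\cdot x|>2K^3\}\big]\le\frac{\mathbb E[(v\cdot x)^2(w_0\cdot x)^2]}{4K^6}\le\frac1{4K^2}.$$
Since $\mathbb E(v\cdot x)^2\ge K^{-2}$, it follows that $M_0\succeq6aI$.

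*The quadratic and cubic terms.* For $j\in\{2,3\}$, the computation in Lemma 13 gives
$$\mathbb E_z\|M_j\|_F^2\le\sigma^{-2}d^2\,\mathbb E\rho^4\le K^4/\sigma^2.$$

*The linear term.* Its Frobenius norm need not be bounded, so we use the Schatten 4-norm. Write $M_1=\sum_i(\sqrt d\,z_i)B_i$ with symmetric matrices $B_i=d^{-1/2}\mathbb E[\beta_1^0(x)\,x_i\,xx^\top]$. Put
$$V=\sum_iB_i^2=\frac1d\,\mathbb E\big[\beta_1^0(x)\beta_1^0(x')(x\cdot x')^2\,xx'^\top\big].$$
For any matrix $W$ with $\|W\|_F=1$, we have $\mathbb E(x^\top Wx')^2\le K^4$. Also, $\mathbb E(x\cdot x')^4\le K^4d^2$. By Cauchy–Schwarz, $\langle V,W\rangle\le K^4/\sigma^2$, and hence $\|V\|_F\le K^4/\sigma^2$.

Wick's formula and the inequality $\operatorname{tr}(B_iB_lB_iB_l)\le\operatorname{tr}(B_i^2B_l^2)$ now give
$$\mathbb E_z\operatorname{tr}M_1^4=2\operatorname{tr}V^2+\sum_{i,l}\operatorname{tr}(B_iB_lB_iB_l)\le3\|V\|_F^2\le\frac{3K^8}{\sigma^4}.$$

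*Conclusion.* The expected Schatten 4-norm of $N$ is at most $4K^2/\sigma$. Let $\mathcal Z$ be the set of $z$ with $\|z\|\le2$ for which $N(z)$ has at most $k$ eigenvalues below $-a$. Two applications of Markov's inequality give $\Pr[z\in\mathcal Z]\ge1/2$.

For $j\le3$,
$$|H_j(z\cdot x)-H_j(z'\cdot x)|\le O(1)\,|(z-z')\cdot x|\,\big(1+(z\cdot x)^2+(z'\cdot x)^2\big).$$
By Hölder's inequality and $K_5\le K$, the map $N$ is therefore Lipschitz in operator norm on $\{\|z\|\le3\}$, with a constant $C'=C'(K,\sigma)$. By Gaussian concentration, $z$ lies within distance $\min(1,a/C')$ of $\mathcal Z$ except with probability $e^{-cd}$. In that case Weyl's inequality shows that $N(z)$ has at most $k$ eigenvalues below $-2a$. Adding $M_0\succeq6aI$ finishes the proof. ∎

### B.3 Proof of Proposition 5

**Lemma 15.** *For each $j$, $\ \Pr_z[\mathbb E_xH_j(z\cdot x)^2>4]\le C_jK^2/d$, where $C_j$ depends only on $j$.*

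*Proof.* The polynomial $H_j^2$ is even and has Gaussian mean one, so $H_j^2=1+\sum_{l\ge2}e_lH_l$ for some coefficients $e_l$. Thus $\mathbb E_xH_j(z\cdot x)^2$ has mean one and variance $\sum_le_l^2\,\mathbb E\rho^l\le C_j\mathbb E\rho^2$. Apply (1) and Chebyshev's inequality. ∎

Let $\hat T_r^J$ be the empirical version of $T_r^J$. Given $w$, the sample points are independent draws from $D$. Hence, for $r\le R$ and $s\ge\varepsilon$,
$$\mathbb E\|\hat T_r^J-T_r^J\|_F^2\le\frac{d^r}{ns^2}\le\frac1d,\qquad\mathbb E\|\hat{\mathbb E}x^{\otimes r}-\mathbb E_Dx^{\otimes r}\|_F^2\le\frac1d.$$
Combine these bounds with Lemmas 13–15, Markov's inequality and a union bound. Except with the probability stated in the proposition, all of the following hold.

1. $\|z\|\le2$, and $\mathbb E_xH_j(z\cdot x)^2\le4$ for all $j\le R+1$.
2. $\|\hat T_r^J-P_r^J\|_F\le\gamma$ for all $r\le R$, all dyadic $s\in[\varepsilon,1]$ and both choices of $J$.
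3. $\|\hat{\mathbb E}x^{\otimes r}-\mathbb E_Dx^{\otimes r}\|_F\le1$ for all $r\le R$.
4. $P_2^0$ has at most $k$ eigenvalues below $4a$.

The first item gives $\|w\|\le3$. Together with (7) and Cauchy–Schwarz, it also gives, for unit $v$,
$$|\langle P_r^J,v^{\otimes r}\rangle|\le\frac{2(r+2)K_{2r}^r}\sigma,\qquad|\langle P_r^J-P_r^0,v^{\otimes r}\rangle|\le\frac{2(r+2)^{3/2}K_{2r}^r}{\sigma^2}\,s.\tag{8}$$

The tensor $\langle x^{\otimes r}\rangle_s$ is the average of $\hat T_r^J$ over the two half-slabs. The second item and (8) therefore give $\langle(v\cdot x)^r\rangle_s\le A_r/2$ for dyadic $s\in[\varepsilon,1]$. Rounding $s$ up to a dyadic number proves (2) on all of $[\varepsilon,1]$. For $s\ge1$, (2) follows from the third item.

The cases $r=0$ and $r=6$ of (2), Hölder's inequality and the third item give (G1). The constant depends only on $K$ and $\sigma$, because $K_{12}\le K$.

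For $r\in\{1,2\}$, the second item and (8) show that both half-slab tensors lie within $O_{K,\sigma}(s)+\gamma$ of $P_r^0$, in Euclidean and operator norm respectively.- The vector $\langle\operatorname{sgn}(g)x\rangle_s$ is half the difference of the two tensors with $r=1$. This gives (G2).
- The matrix $\langle xx^\top\rangle_s$ is the average of the two tensors with $r=2$. With the fourth item, this gives (G3) for $M=P_2^0$.

In all three conditions, $A$ depends only on $K$ and $\sigma$. ∎

## C Additional Computations

### C.1 Polynomial Approximation and Rescaling

The next lemma is a form of Bernstein's classical weighted approximation theorem.

**Lemma 16.** *For every bounded continuous $\chi:\mathbb R\to\mathbb R$ and all $c,\xi>0$, there are a polynomial $p$ and an even $R\ge6$ satisfying (5).*

*Proof.* We claim that the functions $p(t)/\cosh(ct)$, for polynomials $p$, are dense in $C_0(\mathbb R)$. Suppose a finite signed measure $\nu$ annihilates them. Then $\omega\mapsto\int e^{i\omega t}\cosh(ct)^{-1}d\nu(t)$ is analytic for $|\operatorname{Im}\omega|<c$, and all its derivatives vanish at zero. It vanishes identically, so $\nu=0$. The Hahn–Banach theorem proves the claim.

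Choose $p$ with $|p-\chi|\le(\xi/2)\cosh(ct)$, and fix an even $m>\max(\deg p,0)$. Outside some compact interval, $|p(t)-\chi(t)|\le\xi(ct)^m/m!$. On that interval, the partial sums of the series for $\cosh(ct)$ eventually exceed $\frac12\cosh(ct)$. Every sufficiently large even $R$ therefore works. ∎

**Lemma 17.** *Let $X\ne0$ satisfy $\mathbb EXX^\top=I$ and $\|v\cdot X\|_{L_q}\le K'q$ for all unit $v$ and $q\ge1$. Suppose also that $\Pr[\|X\|\le c\sqrt d]\le K'e^{-c\sqrt d}$. Then $x=\sqrt d\,X/\|X\|$ is $K$-subexponential for some $K=K(K',c)$.*

*Proof.* Splitting on the event $\|X\|\le c\sqrt d$ gives
$$\mathbb E|v\cdot x|^q\le(K'q/c)^q+K'd^{q/2}e^{-c\sqrt d}\le(K'q/c)^q+K'(q/c)^q.$$
Cauchy–Schwarz and $\mathbb E\|X\|^2=d$ give $\mathbb E(v\cdot x)^2\ge(\mathbb E|v\cdot X|)^2$. By Hölder's inequality, $\mathbb E|v\cdot X|\ge\|v\cdot X\|_{L_4}^{-2}\ge(4K')^{-2}$. ∎

### C.2 Proof of Proposition 9

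Take an arbitrary distribution of labeled points $(u,y)$. After appending a constant coordinate and rescaling, we may assume that $u$ is a unit vector in $\mathbb R^m$. Suppose $\operatorname{sgn}(w'\cdot u)$ has error $\eta'$, where $\|w'\|=1$. Put $d=2m+1$, and generate each new example in one of two equally likely ways.

- Output $x=(0,u,\sqrt{d-1}\,\omega)$ with label $y$, where $\omega$ is an independent uniform unit vector in $\mathbb R^m$.
- Output a uniform point $x$ on the sphere of radius $\sqrt d$, with label $\operatorname{sgn}(x_1)$.

Both components lie on the sphere of radius $\sqrt d$ and are subgaussian with an absolute constant. The second ensures that $\mathbb Exx^\top\succeq I/2$. The marginal is therefore $K$-subexponential for an absolute constant $K$.

For every $\delta>0$, the target $(1,\delta w',0)$ has error at most $\eta'/2+\delta$ on the new distribution. Run the assumed algorithm with accuracy $\varepsilon/4$, and take $\delta=\varepsilon/(4C)$ in the analysis. It returns a classifier $F$ of error at most $(C\eta'+\varepsilon)/2$. The randomized classifier $u\mapsto F(0,u,\sqrt{d-1}\,\omega)$ then has error at most $C\eta'+\varepsilon$ on the original distribution. ∎
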